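# Limits on the Performance of Maximum-Eigenvalue Greedy Sensor Selection from Gaussian Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy policy that repeatedly adds the sensor that most reduces the maximum eigenvalue of the Kalman filter's error covariance. The state has fixed dimension $m\ge2$, and the $n_c$ candidate sensors have independent standard Gaussian output vectors and equal noise variances. For large selections, the best sampling distribution improves on the error of uniform sampling by a factor asymptotic to $(2/m)\log n_c$. We bound the corresponding factor for greedy in two settings. The first is the covariance after one measurement update, with $m\ge3$ and a prior covariance with distinct eigenvalues. When the pool and then the selection grow, the factor of deterministic greedy lies between $m/(m-1)$ and $(m+1)/(m-1)$. The second is the steady-state covariance of any linear time-invariant system with positive definite process noise covariance, with the limits reversed. There we treat randomized greedy, which inspects a fraction $\gamma$ of the pool at each step. Its factor is at most $(m+1)/(m-1)+o(1)$ if $\gamma\log n_c\to0$, and it misses the optimum by at least a constant factor for every fixed $\gamma<1$.

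## I. Introduction

Greedy selection is the usual baseline for choosing the sensors of a Kalman filter. Its reputation rests on the guarantee of Nemhauser, Wolsey and Fisher for submodular objectives [4], and on cheaper randomized variants [5], [6]. For the determinant criterion, Wynn [7] proved that greedy selection with replacement converges to an optimal design.

The maximum eigenvalue of the error covariance, which is the E-criterion of experimental design, does not give a submodular problem [8], [9]. Chamon, Pappas and Ribeiro [10], [11] recover additive guarantees that are strongest at low signal-to-noise ratio. Ye, Roy and Sundaram [12] construct instances on which greedy is arbitrarily poor for the trace. It is also well known that one sensor cannot move a repeated extreme eigenvalue, and algorithms with guarantees for the E-criterion use smoothed potentials [13], [14]. These negative observations concern special instances or degenerate spectra.

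Calle and Bopardikar [1]–[3] draw sensors independently from an optimized distribution and certify the resulting covariance by matrix concentration. In [1], they observe on a randomly generated pool that this policy beats both deterministic and randomized greedy. This is surprising, because greedy adapts to its earlier choices and independent sampling does not. We ask how much better than blind uniform sampling greedy is on a typical pool. To our knowledge, no such average-case bounds are known for this criterion.

*Contributions:* We make three contributions, all for Gaussian pools.

First, we show that a Gaussian sensor conditioned to raise a simple smallest information eigenvalue by at least $\tau$ has squared norm between $\tau+\chi^2_m$ and $\tau+\chi^2_{m+1}$ in stochastic order. This holds however unlikely the condition is.

Second, we consider one measurement update of a prior covariance with distinct eigenvalues. For $m\ge3$, greedy converges to an explicit random sampling policy as the pool grows. For large selections, that policy improves on uniform sampling by a factor between $m/(m-1)$ and $(m+1)/(m-1)$, while the best achievable factor diverges. For greedy without replacement, we give a finite-sample bound that is independent of the pool size.

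Third, we consider the steady-state covariance with an arbitrary state matrix. For large pools and still larger selections, randomized greedy with any fixed $\gamma<1$ loses at least a constant factor to the best sampling distribution. The loss is unbounded if $\gamma\to0$. This result does not cover deterministic greedy.

*Paper Organization:* Section II defines the model and the policies. Section III contains the results, Section IV evaluates the bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Notation

We write $\overline\lambda(\cdot)$ and $\underline\lambda(\cdot)$ for the extreme eigenvalues of a symmetric matrix, $|\cdot|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$. The usual stochastic order is $\le_{st}$, and $\chi^2_k$ is a chi-square variable with $k$ degrees of freedom. We use the tail bound [15]

$$\mathbb P\big[\chi^2_k>(\sqrt k+\sqrt{2x})^2\big]\le e^{-x}.\tag{1}$$

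### B. System Model

The state obeys $x_{(t+1)}=Ax_{(t)}+w_{(t)}$ in $\mathbb R^m$, where $m\ge2$ and the white Gaussian process noise has covariance $Q\succ0$. Each copy of candidate $i\in[n_c]$ measures $c_i^Tx_{(t)}$ in independent white Gaussian noise. The noise variance is common to all sensors and is scaled to one.

**Assumption 1.** The vectors $c_1,\dots,c_{n_c}$ are independent $\mathcal N(0,I_m)$ vectors.

A selection $\mathcal S$ is a sequence of $n_s$ indices, with repetitions allowed. Its information matrix is $\Theta_{\mathcal S}=\sum_{i\in\mathcal S}c_ic_i^T$.

### C. Kalman Filter

We consider both covariances studied in [1]. The *one-step* covariance for a prior $\Sigma\succ0$ is $P_{\mathcal S}=(\Sigma^{-1}+\Theta_{\mathcal S})^{-1}$. The *steady-state* covariance is the positive definite solution of

$$P_{\mathcal S}^{-1}=(AP_{\mathcal S}A^T+Q)^{-1}+\Theta_{\mathcal S}.$$

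It exists and is unique if $(A,\Theta_{\mathcal S}^{1/2})$ is detectable [16]. Otherwise we set $\overline\lambda(P_{\mathcal S})=\infty$. The two covariances agree when $A=0$ and $Q=\Sigma$.

Put $M_0=\Sigma^{-1}$ in the one-step case, so that $1/\overline\lambda(P_{\mathcal S})=\underline\lambda(M_0+\Theta_{\mathcal S})$. Put $M_0=Q^{-1}$ in the steady-state case. Then

$$0\le\underline\lambda(M_0+\Theta_{\mathcal S})-\frac1{\overline\lambda(P_{\mathcal S})}\le\frac{\|Q^{-1}A\|^2}{\underline\lambda(\Theta_{\mathcal S})},\tag{2}$$

where the right inequality requires $\Theta_{\mathcal S}\succ0$. This follows from $P_{\mathcal S}\preceq\Theta_{\mathcal S}^{-1}$ and from $Q^{-1}-Q^{-1}WQ^{-1}\preceq(Q+W)^{-1}\preceq Q^{-1}$ for $W\succeq0$.

### D. Sampling Policies

**Algorithm 1** (greedy selection, Algorithm 6 of [1]). Given $\gamma\in(0,1]$, set $N=\lceil\gamma n_c\rceil$ and start from the empty selection $\mathcal G$. For $t=1,\dots,n_s$:

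1. Draw an independent, uniformly random $N$-element subset $\mathcal I_t$ of $[n_c]$.
2. Append to $\mathcal G$ the smallest index $i\in\mathcal I_t$ that minimizes $\overline\lambda(P_{[\mathcal G;i]})$.

The algorithm is *deterministic* if $\gamma=1$ and *randomized* if $\gamma<1$. We write $g_t$ for the vector chosen at step $t$, and $M_t=M_{t-1}+g_tg_t^T$.

We measure a policy by its *rate*

$$r_{n_s}:=\frac1{n_s\,\overline\lambda(P_{\mathcal S})},$$

so that a larger rate means a smaller error. For a distribution $p$ on $[n_c]$, let $\lambda(p)=\underline\lambda(\sum_ip_ic_ic_i^T)$, and let $\lambda^*=\max_p\lambda(p)$. A maximizer is the large-$n_s$ counterpart of the distribution proposed in [1]. Let $\Lambda_0=\max_i|c_i|^2$.

**Lemma 1.** For either covariance, every policy has $\limsup_{n_s}r_{n_s}\le\lambda^*$, and independent sampling from $p$ has $r_{n_s}\to\lambda(p)$ almost surely. For fixed $m$ and $n_c\to\infty$, the following limits hold in probability:

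$$\lambda(\mathrm{uniform})\to1,\qquad \frac{m\lambda^*}{\log n_c}\to2,\qquad\frac{\Lambda_0}{\log n_c}\to2 .$$

*Proof.* The first sentence and the first limit follow from (2) and the law of large numbers. Taking traces gives $m\lambda^*\le\Lambda_0$, and (1) gives $\Lambda_0\le(2+o(1))\log n_c$. Conversely, the candidate with the largest $j$-th coordinate equals $\sqrt{2\log n_c}\,(e_j+o(1))$ in probability, where $e_j$ is the $j$-th coordinate vector. Equal weights on these $m$ candidates give $m\lambda^*\ge(2-o(1))\log n_c$. ∎

On a large pool, the rate is therefore the factor by which a policy improves on uniform sampling.

### E. Problem Statement

**Problem 1.** Determine the rate of Algorithm 1 when the pool is much larger than the selection.

**Problem 2.** Determine whether its rate approaches $\lambda^*$ when the selection is much larger than the pool.

Section III-B addresses Problem 1 for the one-step covariance. Section III-C addresses Problem 2 for randomized greedy.

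## III. Main Results

### A. A Single Greedy Step

Let $M$ be symmetric, with eigenvalues $a_1\le\dots\le a_m$ and orthonormal eigenvectors $v_j$. Put $d_j=a_j-a_1$ and $\zeta_j=v_j^Tc$. We call $d_2$ the *gap*, and we call $M$ *simple* if $d_2>0$.

**Definition 1.** The *gain* and the *spill* of a vector $c$ at $M$ are

$$\tau_M(c)=\underline\lambda(M+cc^T)-\underline\lambda(M),\qquad s_M(c)=|c|^2-\tau_M(c).$$

By interlacing, $0\le\tau_M(c)\le d_2$. The spill is the total increase of the other $m-1$ eigenvalues, none of which decreases. Hence

$$(m-1)\underline\lambda(M_n)\le\operatorname{tr}M_n-\underline\lambda(M_n)=\operatorname{tr}M_0-\underline\lambda(M_0)+\sum_{t=1}^ns_{M_{t-1}}(g_t).\tag{3}$$

Greedy maximizes the gain, but its long-run progress is limited by the spill. The next lemma is a form of the classical secular equation [17].

**Lemma 2.** Let $M$ be simple, $0\le\tau<d_2$, and $\kappa_j=\tau/(d_j-\tau)$ for $j\ge2$. Then $\tau_M(c)-\tau$ has the same sign as

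$$q(c)=\zeta_1^2-\sum_{j\ge2}\kappa_j\zeta_j^2-\tau.\tag{4}$$

Moreover, $\tau_M(c)=d_2$ only if $c$ is orthogonal to the eigenspace of $a_2$.

*Proof.* In the eigenbasis, the block of $M+cc^T-(a_1+\tau)I$ indexed by $j\ge2$ is positive definite. Its Schur complement is $-\tau+\zeta_1^2/(1+\sum_{j\ge2}\zeta_j^2/(d_j-\tau))$, which has the sign of $q(c)$.

Now suppose $c^Tv\ne0$ for a unit eigenvector $v$ of $a_2$. The vector $(c^Tv)v_1-(c^Tv_1)v$ is orthogonal to $c$ and has Rayleigh quotient below $a_2$. Hence $\tau_M(c)<d_2$. ∎

In particular, at a simple $M$ the gain of a Gaussian vector has no atoms.

**Theorem 1.** Let $q$ have the form (4), for any orthonormal basis, any $\tau\ge0$ and any $\kappa_j\ge0$. Let $c$ be a standard Gaussian vector conditioned on $q(c)\ge0$. Then

$$\chi^2_m\ \le_{st}\ |c|^2-\tau\ \le_{st}\ \chi^2_{m+1},\qquad\mathbb E[\zeta_j^2]\le1\quad(j\ge2).$$

*Proof.* Put $s=|c|^2-\tau$, which is nonnegative when $q\ge0$. For $j\ge2$, put $\alpha_j=1/(1+\kappa_j)$ and $z_j=\zeta_j/\sqrt{\alpha_js}$. Then $q=s(1-|z|^2)$, and

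$$\zeta_j=\sqrt{\alpha_js}\,z_j,\qquad\zeta_1=\pm\sqrt{\tau+s\,\omega(z)},\qquad\omega(z)=1-\sum_{j\ge2}\alpha_jz_j^2,\tag{5}$$

with a fair independent sign. Changing variables, the density of $(s,z)$ on $\{s>0,\ |z|\le1\}$ is proportional to

$$e^{-s/2}\,s^{(m-1)/2}\,\big(\tau+s\,\omega(z)\big)^{-1/2}.\tag{6}$$

Fix $z$, and note that $\omega(z)\ge0$. The ratio of (6) to the $\chi^2_{m+1}$ density is proportional to $(\tau+s\omega)^{-1/2}$, which is nonincreasing in $s$. Its ratio to the $\chi^2_m$ density is proportional to $(\tau/s+\omega)^{-1/2}$, which is nondecreasing. Monotone likelihood ratios give both stochastic inequalities conditionally on $z$, and hence unconditionally.

Next, put $y=\sqrt s\,z$ and $h=s-|y|^2\ge0$. The density of $(h,y)$ is proportional to

$$e^{-(h+|y|^2)/2}\Big(\tau+h+\sum_{j\ge2}(1-\alpha_j)y_j^2\Big)^{-1/2}.$$

Given the other variables, $y_j$ is a standard normal reweighted by a nonincreasing function of $y_j^2$. Thus $\mathbb E[\zeta_j^2]=\alpha_j\mathbb E[y_j^2]\le1$. ∎

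**Definition 2.** For $M$ with distinct eigenvalues and $0<\tau\le d_2$, let $\mu_{M,\tau}$ be the law of $c$ given by (5) and (6) with $\alpha_j=1-\tau/d_j$.

For $\tau<d_2$, this is the Gaussian law conditioned on $\tau_M(c)\ge\tau$. By dominated convergence, $\mu_{M,\tau}$ is weakly continuous in $(M,\tau)$.

At $\tau=d_2$ we have $\alpha_2=0$, and the conclusions of Theorem 1 follow from (5) and (6) as before. Integrating out $y_2$ shows that $\mu_{M,d_2}$ lives on $v_2^\perp$, with density proportional to

$$e^{-|c|^2/2}\Big(\zeta_1^2-d_2-\sum_{j\ge3}\frac{d_2\,\zeta_j^2}{d_j-d_2}\Big)_+^{1/2}.\tag{7}$$

For such $c$, Lemma 2 applied on $v_2^\perp$ shows that $M+cc^T\succ a_2I$ on that subspace. So the gain is $d_2$, and $v_2$ becomes the bottom eigenvector.

If $M_0$ has distinct eigenvalues, then almost surely so does every $M_0+\Theta_{\mathcal S}$. Indeed, its discriminant is a polynomial in the sensor vectors that is nonzero at the origin. We use this fact without further comment.

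**Corollary 1.** Consider the one-step covariance, where $\Sigma$ has distinct eigenvalues. Suppose greedy is offered $N\ge2$ new independent standard Gaussian candidates at every step. Then, for all $N$ and $n_s$,

$$(m-1)\,n_s\,r_{n_s}\ \le_{st}\ \operatorname{tr}\Sigma^{-1}+\chi^2_{(m+1)n_s}.$$

*Proof.* Given the past and the second-largest gain $\tau$, the winner has law $\mu_{M_{t-1},\tau}$. Its spill is at most $|g_t|^2-\tau\le_{st}\chi^2_{m+1}$. Couple these bounds step by step with independent chi-square variables and apply (3). ∎

**Remark 1.** No sensor can lift the smallest eigenvalue above the second one. In a large pool many sensors are strong enough to approach this ceiling, and the winner is essentially the one most nearly orthogonal to $v_2$. Additional candidates improve that alignment, while (7) shows that the strength of the winner stays bounded in probability.

**Remark 2.** A loss also occurs for bounded sensors. Suppose the candidates in Corollary 1 are uniform in the unit ball. Then $e^{-s/2}$ in (6) becomes the indicator of $s\le1-\tau$, and the same comparison gives $\mathbb E[|g_t|^2\mid\tau]\le(m+1+2\tau)/(m+3)$. Since $\tau$ is at most the gain of $g_t$ and $m\underline\lambda(M_n)\le\operatorname{tr}M_n$, we obtain

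$$\limsup_{n_s}\mathbb E[r_{n_s}]\le\frac{m+1}{m^2+3m-2}\quad\text{for every }N\ge2.$$

The best design on the ball has rate $1/m$, and uniform sampling has rate $1/(m+2)$.

### B. Large Pools

We return to Algorithm 1, which reuses a single pool. We identify its limit as the pool grows.

**Theorem 2.** Consider the one-step covariance, where $m\ge3$ and $\Sigma$ has distinct eigenvalues. Fix $\gamma\in(0,1]$ and $n_s$. As $n_c\to\infty$, the vectors $(g_1,\dots,g_{n_s})$ converge in law to the chain that draws $g_t$ from the density (7) at $M=M_{t-1}$. In particular, $r_{n_s}$ converges in law to the rate $r^\infty_{n_s}$ of this chain. For every $\epsilon>0$,

$$\lim_{n_s\to\infty}\mathbb P\Big[\frac m{m-1}-\epsilon\le r^\infty_{n_s}\le\frac{m+1}{m-1}+\epsilon\Big]=1 .$$

By contrast, for every fixed $n_s\ge m$, cycling through the $m$ sensors in the proof of Lemma 1 gives a rate of order $\log n_c$.

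For the classical greedy policy, which never repeats a sensor, we also have a bound at every pool size.

**Theorem 3.** Consider the one-step covariance, where $m\ge2$ and $\Sigma$ has distinct eigenvalues. For every $n_c>n_s$ and $\delta\in(0,1)$, deterministic greedy *without replacement* satisfies, with probability at least $1-\delta$,

$$(m-1)\,r_{n_s}\le\frac{\operatorname{tr}\Sigma^{-1}}{n_s}+\Big(\sqrt{m+1}+\sqrt{2\log(n_s^2/\delta)}\Big)^2 .$$

*Proof.* Ties have probability zero. Run the policy on the pool without sensor $i$. Let $\tau_t$ be the winning gain at step $t$ of that run, and let $H_t$ be the set of vectors that would have had a larger gain. Both are independent of $c_i$.

The full run agrees with this run until it selects $i$, which happens at the first $t$ with $c_i\in H_t$. By symmetry, $i$ is selected within $t$ steps with probability $t/n_c$. Hence $\mathbb P[c_i\in H_t]\le t/n_c$.

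By Lemma 2 and Theorem 1, the probability that $i$ is selected at step $t$ with spill above $x$ is at most

$$\mathbb P\big[c_i\in H_t,\ |c_i|^2-\tau_t>x\big]\le\frac t{n_c}\,\mathbb P[\chi^2_{m+1}>x].$$

Summing over $i$ and $t$, some spill exceeds $x$ with probability at most $n_s^2\,\mathbb P[\chi^2_{m+1}>x]$. The claim follows from (1) and (3). ∎

### C. Large Selections

We now fix the pool and let $n_s\to\infty$. Sensors are then reused indefinitely, and in the steady-state case the update of $P^{-1}$ need not have rank one. Let $\bar r=\limsup_{n_s}r_{n_s}$ for Algorithm 1, and put

$$\Lambda=2m+8\log n_c .$$

**Theorem 4.** Let $m\ge2$. On the pool events described below, each bound holds almost surely over the random subsets, for either covariance and for every $A$, $Q\succ0$ and $\Sigma\succ0$.

(a) If $n_c\ge\max\{m,10\}$, then with probability at least $1-3/n_c$ over the pool,

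$$\bar r\le\frac{\big(\sqrt{m+1}+9m\sqrt{\Lambda N/n_c}\,\big)^2}{m-1}.$$

(b) For fixed $m$ and $\gamma\in(0,1)$, there is $\eta=\eta(m,\gamma)>0$ such that $\bar r\le(1-\eta)\lambda^*$ with probability over the pool tending to one as $n_c\to\infty$.

Part (a), Lemma 1 and the inequality $N/n_c\le\gamma+1/n_c$ give the following.

**Corollary 2.** Fix $m$, and let $n_c\to\infty$ with $\gamma$ depending on $n_c$. If $\gamma\to0$, then $\bar r/\lambda^*\to0$ in probability. If $\gamma\log n_c\to0$, then $\bar r\le(m+1)/(m-1)+o(1)$ with probability tending to one.

**Remark 3.** Good sensors are available at each step. Take $\gamma=(\log n_c)^{-2}$. By Lemma 1, a single subset $\mathcal I_t$ supports a design of rate $(1-o(1))\lambda^*$ with high probability. The rate of greedy nevertheless stays bounded.

## IV. Numerics

The following table evaluates the bounds above. It contains no simulation data.

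| $m$ | Limiting greedy rate (Theorem 2) | Upper bound on greedy/optimal (Remark 2) | Uniform/optimal (Remark 2) |
|---|---|---|---|
| 3 | 1.50 to 2.00 | 0.75 | 0.60 |
| 5 | 1.25 to 1.50 | 0.79 | 0.71 |
| 10 | 1.11 to 1.23 | 0.86 | 0.83 |

Corollary 1 is informative at moderate sizes. For $m=3$, $n_s=240$ and $\operatorname{tr}\Sigma^{-1}\le6$, it gives $r_{n_s}\le2.35$ with probability at least $0.95$, for any number of new candidates per step.

The constants in Theorem 4 are not optimized and say nothing useful at the pool size $n_c=420$ of [1]. The experiments there also use uniformly distributed entries. Our results prove the observed ordering of the policies in the stated Gaussian regimes, but not for that particular instance.

## V. Conclusion

On Gaussian pools, winning a comparison for the smallest information eigenvalue says little about what a sensor contributes to the other eigenvalues. In the regime of Theorem 2, and for randomized greedy with $\gamma\log n_c\to0$ and large selections, this caps the advantage over uniform sampling at $(m+1)/(m-1)$. The advantage of an optimized sampling distribution grows like $(2/m)\log n_c$.

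Two questions remain open. One is the rate of deterministic greedy when $n_s\gg n_c$, or in the steady-state case with general $A$. The other is whether $\bar r/\lambda^*\to0$ for every fixed $\gamma$.

## Appendix

### A. Proof of Theorem 2

*Step 1: The limit chain is nondegenerate.* Let $u_t$ be a unit eigenvector for the second eigenvalue of $M_t$ in the limit chain. We show by induction that, almost surely:

- (i) $M_t$ has distinct eigenvalues;
- (ii) $u_t$ is parallel to none of $u_0,\dots,u_{t-1},g_1,\dots,g_t$;
- (iii) $u_t$ is orthogonal to none of $g_1,\dots,g_t$.

Condition on the first $t-1$ steps. The vector $g_t$ has a density on $W=u_{t-1}^\perp$, where $\dim W\ge2$, and $u_{t-1}$ becomes the simple bottom eigenvector of $M_t$. All coordinates of $g_t$ in the eigenbasis of $M_{t-1}|_W$ are nonzero. By strict interlacing, $M_t|_W$ has distinct eigenvalues and no eigenvector orthogonal to $g_t$. This proves (i), and it shows that $u_t$ is neither orthogonal nor parallel to $g_t$.

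If $M_tu_t=bu_t$, then $g_t(g_t^Tu_t)=(bI-M_{t-1})u_t$, and so

$$g_t=\pm\frac{(bI-M_{t-1})u_t}{\sqrt{u_t^T(bI-M_{t-1})u_t}} .$$

Confining $u_t$ to a fixed hyperplane of $W$ therefore confines $g_t$ to a smooth image of a manifold of dimension $\dim W-1$. This event has probability zero. Hence $u_t$ is not parallel to any fixed vector, which completes (ii). For $l<t$, the vector $g_l$ has a nonzero projection on $W$ by (ii) at time $t-1$, which completes (iii).

*Step 2: Convergence.* Assume that $(g_1,\dots,g_t)$ converges in law to the limit chain. Condition on $\mathcal I_1,\dots,\mathcal I_{t+1}$ and on the indices and vectors selected in the first $t$ steps.

The unselected vectors are then independent. Each is Gaussian, conditioned on having lost every round in which it took part. Thus each is conditioned to avoid some subset of

$$E=\bigcup_{l\le t}\{c:\tau_{M_{l-1}}(c)\ge\tau_{M_{l-1}}(g_l)\}.$$

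Let $N'\ge N-t$ be the number of unselected indices in $\mathcal I_{t+1}$. We generate their vectors by drawing independent standard Gaussians $\xi_i$, and replacing each one that violates its condition by an independent draw from the conditioned law.

Let $\xi^*$ be the original $\xi_i$ with the largest gain at $M_t$. Given the second-largest gain $\tau$, its law is $\mu_{M_t,\tau}$. Along any sequence of matrices converging to an $M$ with distinct eigenvalues, $\tau$ tends in probability to the gap of $M$. This is because $N'\to\infty$ and gains arbitrarily close to the gap have positive probability. By weak continuity of $\mu_{M,\tau}$, the tuple $(g_1,\dots,g_t,\xi^*)$ converges in law to the first $t+1$ steps of the limit chain.

We have $g_{t+1}=\xi^*$ unless one of three events occurs.

1. *A previously selected sensor has at least the gain of $\xi^*$.* This is a closed condition. In the limit chain it forces $g_l\perp u_t$ for some $l\le t$ by Lemma 2, contradicting (iii). Its probability tends to zero by the portmanteau theorem.

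2. *The vector $\xi^*$ lies in $E$.* This condition is also closed. In the limit chain it forces $g_{t+1}\perp u_{l-1}$ for some $l\le t$. That has probability zero by (ii), since $g_{t+1}$ has a density on $u_t^\perp$.

3. *Some $\xi_i$ is replaced, and its replacement has at least the gain of every $\xi_j$ with $j\ne i$.* Let $\varepsilon$ be the Gaussian measure of $E$. Applying the argument in item 2 to an independent Gaussian vector shows that $\varepsilon\to0$ in probability. A replacement has density at most $1/(1-\varepsilon)$ times the Gaussian density. So this event has conditional probability at most $N'\cdot\varepsilon\cdot\frac1{(1-\varepsilon)N'}$, which tends to zero in probability.

This completes the induction.

*Step 3: The rate of the limit chain.* In the limit chain, the spill is $|g_t|^2-d_2$. Put $T_n=\operatorname{tr}M_n-\underline\lambda(M_n)$. By (3) and the comparison of Theorem 1 at $\tau=d_2$,

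$$\chi^2_{mn}\ \le_{st}\ T_n-T_0\ \le_{st}\ \chi^2_{(m+1)n}.\tag{8}$$

It remains to show that the eigenvalues stay close together. Let $V(M)=\operatorname{tr}M^2-(\operatorname{tr}M)^2/m$ and $\bar d=\frac1m\sum_jd_j$. Note that $\frac{m-1}md_2\le\bar d\le\sqrt{V(M)}$. We have

$$V(M+cc^T)-V(M)=2\Big(\sum_{j\ge2}d_j\zeta_j^2-\bar d\,|c|^2\Big)+\frac{m-1}m|c|^4 .$$

Under $\mu_{M,d_2}$,

$$\mathbb E\sum_{j\ge2}d_j\zeta_j^2\le m\bar d,\qquad \mathbb E|c|^2\ge d_2+m,\qquad \mathbb E|c|^4\le2d_2^2+2(m+1)(m+3).$$

The expected increment of $V$ is thus at most

$$-2\bar d\,d_2+\tfrac{2(m-1)}md_2^2+2(m+1)(m+3)\le2(m+1)(m+3).$$

So $\mathbb E[V(M_n)]=O(n)$. Finally,

$$0\le\frac{T_n}{m-1}-\underline\lambda(M_n)=\frac m{m-1}\bar d\le2\sqrt{V(M_n)}.$$

Dividing by $n$ and using (8) proves the theorem. ∎

### B. Proof of Theorem 4

Write $n=n_c$, $\ell=\log n$ and $\bar\gamma=N/n$. Almost surely, any $m$ pool vectors are linearly independent. Hence at most $m-\nu$ of them are orthogonal to any subspace of dimension $\nu\ge1$.

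We first compactify the states and bound the spills uniformly over all states. We then pass to a stationary limit by the Krylov–Bogolyubov argument.

*Step 1: A compact state space.* Represent $M$ by $R=(I+M-\underline\lambda(M)I)^{-1}$, an element of the compact set

$$\mathcal R=\{R:\ 0\preceq R\preceq I,\ \overline\lambda(R)=1\}.$$

With $R_c=R-Rcc^TR/(1+c^TRc)$, the gain and the next state are

$$\tau_R(c)=1/\overline\lambda(R_c)-1,\qquad\Psi(R,c)=R_c\big(I-\tau_R(c)R_c\big)^{-1}.$$

Both are continuous on $\mathcal R$, since $\overline\lambda(R_c)\ge1/(1+|c|^2)$ and $\tau_R(c)\overline\lambda(R_c)<1$. We set $s_R(c)=|c|^2-\tau_R(c)\ge0$.

The eigenvalues of $R$ are $1/(1+d_j)$, where now $d_j\in[0,\infty]$. Coordinates with $d_j=\infty$ are simply deleted from the rank-one update, so Lemma 2 holds with $\kappa_j=0$ for them.

*Step 2: A bound for all states.*

**Lemma 3.** Let $n\ge\max\{m,10\}$. With probability at least $1-3/n$, we have $\Lambda_0\le\Lambda$ and the following holds. For every simple $R\in\mathcal R$, every ordering $c_{(1)},\dots,c_{(n)}$ of the pool by nonincreasing gain, and every $k$,

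$$S_k:=\sum_{i\le k}s_R(c_{(i)})\le\big(\sqrt{(m+1)k}+8m\sqrt\Lambda\big)^2 .$$

*Proof.* By (1), $\Lambda_0>\Lambda$ has probability at most $1/n$. Note that $\Lambda\le n^2/2$. Put $J=11m^2$.

Consider all functions $q$ of the form (4) with $\kappa_j\ge0$ and $0\le\tau\le\Lambda$. Normalize each as

$$\tilde q(c)=\frac{q(c)}{\max\{1,\kappa_2,\dots,\kappa_m\}}=c^TBc-\beta,\qquad\|B\|=1,\quad0\le\beta\le\Lambda.$$

Group them into cells by rounding $\beta$ and the entries of $B$ at mesh $n^{-8}$, and $\tau$ at mesh $1/n$. There are at most $n^{9m(m+1)/2+13}\le n^{J-1}$ cells. On $\{|c|^2\le\Lambda\}$, two normalized functions in the same cell differ by at most $n^{-8}(m\Lambda+1)\le n^{-5}$. Fix a representative $q_0$, with parameter $\tau_0$, in each nonempty cell.

The matrix of $\tilde q_0$ has an eigenvalue $\pm1$, and the $\chi_1^2$ density is decreasing. Conditioning on the other coordinates shows that the strip $\{|\tilde q_0|\le n^{-5}\}$ has Gaussian measure at most $\mathbb P[\chi^2_1\le2n^{-5}]\le n^{-2}$. It therefore contains $J$ or more pool vectors with probability at most $n^{-J}$.

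Let $\mathcal T_0=\{i:q_0(c_i)\ge0\}$. Conditioning on this index set and applying Theorem 1 and (1), the inequality

$$\sum_{i\in\mathcal T_0}(|c_i|^2-\tau_0)\le\big(\sqrt{(m+1)|\mathcal T_0|}+\sqrt{2J\ell}\big)^2\tag{9}$$

fails with probability at most $n^{-J}$. Every term in this sum is nonnegative. A union bound over the cells brings the total failure probability to at most $3/n$.

Assume that no failure occurs. Let $\mathcal T$ index the first $k$ sensors, and put $\tau=\tau_R(c_{(k)})\le\Lambda$. If $\tau=d_2$, then Lemma 2 gives $k\le m-1$, and $S_k\le(m-1)\Lambda$ suffices.

Otherwise, let $q$ be given by Lemma 2, and let $q_0$ represent its cell. Then $q\ge0$ on the sensors in $\mathcal T$ and $q\le0$ on the rest of the pool. So $\mathcal T$ and $\mathcal T_0$ differ only in sensors lying in the strip, of which there are at most $J-1$.

On $\mathcal T\cap\mathcal T_0$ the spill is at most $|c_i|^2-\tau_0+1/n$, and on $\mathcal T\setminus\mathcal T_0$ it is at most $\Lambda$. By (9),

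$$\sqrt{S_k}\le\sqrt{(m+1)k}+\sqrt{(m+1)J}+\sqrt{2J\ell}+\sqrt{J\Lambda}.$$

Since $m+1\le\Lambda/2$ and $2\ell\le\Lambda/4$, the last three terms total at most $8m\sqrt\Lambda$. ∎

Fix a pool for which Lemma 3 holds.

*Step 3: A stationary limit.* Let $R_t$ be the state before step $t$. For continuous $\phi$ on $\mathcal R$ and a fixed subset $I$, the terms $\phi(R_t)(\mathbf 1\{\mathcal I_t=I\}-\mathbb P[\mathcal I_t=I])$ are bounded martingale differences. Their averages tend to zero almost surely, simultaneously for all $I$ and a countable dense set of $\phi$. Fix such a realization.

If $\underline\lambda(\Theta_{\mathcal G})$ stays bounded, then $\bar r=0$ and there is nothing to prove. Otherwise, (2) shows that the gain of $g_t$ is within $o(1)$ of the best gain in $\mathcal I_t$.

Choose a subsequence along which $r_{n_s}\to\bar r$ and the empirical law of $(R_t,\mathcal I_t,g_t)_{t\le n_s}$ converges weakly. Under the limit law of $(R,\mathcal I,g)$:

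- $\mathcal I$ is uniform and independent of $R$;
- $g$ maximizes $\tau_R$ among the sensors in $\mathcal I$;
- $\Psi(R,g)$ has the same law as $R$.

The last two properties use the continuity from Step 1. From now on, $\mathbb P$ and $\mathbb E$ refer to this law. Summing the gains and using (3) gives

$$\bar r=\mathbb E[\tau_R(g)],\qquad(m-1)\bar r\le\mathbb E[s_R(g)],\qquad m\bar r\le\mathbb E|g|^2 .\tag{10}$$

*Step 4: States that are not simple.* Let $k(R)$ be the number of indices with $d_j=0$. If $d_2<\infty$, let $\nu$ be the dimension of the eigenspace belonging to $d_2$, and call a sensor *exceptional* if it is orthogonal to that eigenspace. There are at most $m-\nu$ exceptional sensors. If $d_2=\infty$, no sensor is exceptional and the state remains simple.

If $k\ge2$, an exceptional sensor leaves $k$ unchanged, and any other sensor lowers it by one. If $k=1$, a sensor that is not exceptional leaves the state simple, by Lemma 2 and interlacing. An exceptional sensor raises $k$ to at most $\nu+1$, because the eigenvalues above $d_2$ cannot decrease. Thus

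$$k(\Psi(R,g))-k(R)\le-\mathbf 1\{k(R)\ge2\}+\nu\,\mathbf 1\{g\text{ is exceptional}\}.$$

The left side has mean zero. Given $R$, the subset contains an exceptional sensor with probability at most $\bar\gamma(m-\nu)$. Hence

$$\mathbb P[R\text{ is not simple}]\le\bar\gamma m^2/4.\tag{11}$$

*Step 5: Part (a).* Fix a simple $R$. Order the pool by nonincreasing gain, breaking ties in favor of larger spill. The chosen sensor has the same gain as the first member of $\mathcal I$ in this order, and no larger spill. That member has rank $i$ with probability

$$w_i=\binom{n-i}{N-1}\Big/\binom nN .$$

Set $w_{n+1}=0$ and $b_k=w_k-w_{k+1}\ge0$. Then $\sum_kb_k=\bar\gamma$ and $\sum_kkb_k=1$. Summation by parts, Lemma 3 and Minkowski's inequality give

$$\mathbb E[s_R(g)\mid R]\le\sum_kb_kS_k\le\big(\sqrt{m+1}+8m\sqrt{\bar\gamma\Lambda}\big)^2 .$$

By (11), the remaining states add at most $\bar\gamma m^2\Lambda/4$ to the mean spill. This is absorbed by replacing $8$ with $9$, and (10) proves (a).

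*Step 6: Part (b).* Fix $m$ and $\gamma<1$, and take $n$ large. By Lemma 1, we may also assume $\Lambda_0\le2.2\ell$. Let $F$ be the event that $R$ is simple and $\tau_R(g)\le3\ell/2$. By (10), the mean gain is at most $1.1\ell$. Markov's inequality then gives

$$\mathbb P[F]+\mathbb P[R\text{ is not simple}]\ge1/4.\tag{12}$$

We first bound $\mathbb P[F]$ from below. Extend the limit law to a stationary Markov chain, using an independent uniform subset and the conditional law of $g$ given $(R,\mathcal I)$ at each step. From any state, with probability at least $(1-\gamma)^{m^2}$, each of the next $m$ subsets avoids the sensors that are exceptional at that step.

If the initial state is not simple, the chain then passes through two consecutive simple states within its first $m+1$ states. One step with vector $c$ and gain $\tau$ increases the gap by at most $|c|^2-2\tau$, since the second eigenvalue rises by at most the spill. The first of these simple states therefore has gap at most $\Lambda_0$. The gains $\tau,\tau'$ at the two states satisfy $\tau'\le2\Lambda_0-2\tau$, so one of them is below $3\ell/2$. By stationarity,

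$$(1-\gamma)^{m^2}\,\mathbb P[R\text{ is not simple}]\le(m+1)\,\mathbb P[F].$$

With (12), this gives $\mathbb P[F]\ge\eta_1$ for a constant $\eta_1(m,\gamma)>0$.

We next show that weak sensors are chosen with probability bounded away from zero. Fix a simple $R$, use the order from Step 5, and put $K=\lfloor\ell\rfloor$. Lemma 3 bounds $S_K$ by $\ell$ times a constant depending only on $m$. So at most $J'=J'(m)$ of the first $K$ sensors have spill above $\ell/4$.

Let $h$ be the number of sensors with gain above $3\ell/2$. Then $\mathbb P[F\mid R]\le(1-\gamma)^h$, which is $o(1)$ if $h+J'\ge K$. Otherwise, some rank $i\in(h,h+J'+1]$ has spill at most $\ell/4$. Whenever this rank comes first in $\mathcal I$, we have $|g|^2\le7\ell/4$.

Uniformly for $i\le K$, we have $w_i=(1+o(1))\gamma(1-\gamma)^{i-1}$. Averaging over $R$ gives, for large $n$,

$$\mathbb P\big[|g|^2\le7\ell/4\big]\ge\tfrac\gamma2(1-\gamma)^{J'}\eta_1-o(1)\ge\eta_2,$$

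where $\eta_2(m,\gamma)>0$ is a constant. By (10) and Lemma 1,

$$m\bar r\le\big(2-\eta_2/4+o(1)\big)\ell,\qquad m\lambda^*=(2+o(1))\ell .$$

Part (b) follows with $\eta=\eta_2/16$. ∎
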